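# Sharp space and forward error bounds for sketched logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We improve both main results of Dexter, Khanna, Raheel and Drineas on sketching logistic regression. First, in every dimension $d\ge2$, approximating the logistic loss of $\mu$-complex data to relative error $\epsilon$ requires
$$\tilde\Omega\Big(d^2\,\mu^{1-2/d}\,\epsilon^{-2(d-1)/(d+2)}\Big)$$
bits. In high dimension this is $\tilde\Omega(\mu d^2/\epsilon^2)$, so known coresets are nearly optimal among all data structures. In every fixed dimension we match the bound with new coresets whose size is sublinear in $\mu$. Second, we prove two-sided forward error bounds for feature sketching. Their gap depends only on the part of the data that the sketch discards, and their constants are optimal.

## 1 Introduction

Logistic regression is a basic model for binary classification, and it is often applied to data that are too large to keep in full. Given $X\in\mathbb R^{n\times d}$ with rows $x_i^T$ and labels $y\in\{-1,1\}^n$, it computes
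$$\beta_d=\arg\min_{\beta\in\mathbb R^d}\mathcal L(\beta),\qquad \mathcal L(\beta)=\sum_{i=1}^n\ell(-y_i\,x_i\cdot\beta)+\frac\lambda2|\beta|^2,\qquad \ell(t)=\log(1+e^t).$$
Here $|\cdot|$ is the Euclidean norm.

Dexter, Khanna, Raheel and Drineas [7] studied two ways of compressing this problem. The first replaces the data by a data structure that approximates $\mathcal L$. They proved that $\tilde\Omega(d/\epsilon^2)$ bits are needed, and asked for the gap to coresets to be closed.

The second replaces $X$ by $XP_k$, where $P_k\in\mathbb R^{d\times k}$ has orthonormal columns, and computes $\beta_k=\arg\min_{\beta\in\mathbb R^k}\mathcal L(P_k\beta)$. They determined the forward error $|P_k\beta_k-\beta_d|^2$ up to a factor $2+\|X\|_2^2/(2\lambda)$.

### 1.1 Our contributions

**Compressing the data points.** Let $\mu$ be the complexity measure of Munteanu et al. [18], and put
$$\theta_d=\frac{d-1}{d+2},\qquad M_d=\mu^{1-2/d}\,\epsilon^{-2\theta_d}.$$
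We prove a lower bound of $\tilde\Omega(d^2M_d)$ bits for all $d\ge2$ (Theorem 1). For fixed $d$, we construct coresets with $\tilde O(M_d)$ rows (Theorem 2). The table compares the resulting numbers of bits with earlier work, omitting logarithmic factors.

| Regime | Earlier lower bounds | Earlier upper bound | This paper, both bounds |
|---|---|---|---|
| $d\ge\log(\mu/\epsilon)$ | $d/\epsilon^2$ [7], $\mu d$ [6], $d^2/\epsilon^2$ [11] | $\mu d^2/\epsilon^2$ [17] | $\mu d^2/\epsilon^2$ |
| $d$ fixed | $\epsilon^{-2\theta_d}$ [12] | $\mu/\epsilon^2$ [17] | $\mu^{1-2/d}\epsilon^{-2\theta_d}$ |

For example, the answer for $d=3$ is $\tilde\Theta(\mu^{1/3}\epsilon^{-4/5})$. Between the two regimes, our bounds match only up to a further factor $(\mu/\epsilon)^{o(1)}$.

**Compressing the features.** Let $\rho=\|X(I-P_kP_k^T)\|_2$. For the quantity $\Phi$ introduced in [7], we prove (Theorem 4)
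$$\frac{\Phi}{\lambda+\rho^2/4}\le|P_k\beta_k-\beta_d|^2\le\frac\Phi\lambda .$$
This halves the upper bound of [7] and replaces $\|X\|_2$ by $\rho$ in the lower bound. The gap $1+\rho^2/(4\lambda)$ tends to one as the sketch improves, however large $\|X\|_2$ is. For principal components, $\rho=\sigma_{k+1}(X)$. We also give two-sided bounds that use only $\beta_d$ or only $\beta_k$.

**Extensions.** The forward error bounds hold for smooth generalized linear models, and they control the change in the fitted probabilities (Section 3.3).

### 1.2 Related work

Coresets for $\mu$-complex data were introduced in [18] and improved in [15]. Munteanu and Omlor [17] obtained $\tilde O(\mu d/\epsilon^2)$ rows. Dexter, Drineas and Khanna [6] proved separate lower bounds of $\tilde\Omega(d/\epsilon^2)$ bits for constant $\mu$ and $\tilde\Omega(\mu d)$ bits for constant $\epsilon$. They left open both a joint bound and the remaining factor $d$.

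The case $\mu=1$ contains the $\ell_1$ subspace sketch problem of Li, Wang and Woodruff [13]. Li [11] settled its for-all version in high dimension, and Li, Lin and Woodruff [12] settled it in fixed dimension. The table entries for [11] and [12] are those $\ell_1$ bounds.

Our lower bound builds on three earlier ideas:

- Separated point sets have distinguishable $\ell_1$ norms [3, 12].
- Points in convex position can be isolated by a halfspace [18, 6].
- A block diagonal matrix can be augmented by dense columns that carry the information, with all blocks queried at once [11].

Our upper bound uses repeated halving, as in Matoušek's approximation of zonoids [16]. Its geometric tools are Macbeath regions [2], the volume correspondence between caps of a body and of its polar [1], and the logarithmic Laplace transform [9]. The main new step is the decomposition in Lemmas 8 and 9, which lets us obtain the optimal exponents of $\mu$ and $\epsilon$ together.

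For forward errors, the closest work besides [7] is by Lacotte and Pilanci [10]. They use the residual norm $\rho$ to analyze a gradient-corrected estimator. When $\rho^2\le2\lambda$, their Theorem 1 implies a version of our Theorem 4(c) with factors $1\pm\rho/\sqrt{8\lambda}$. Our bounds hold for every $\rho$. Their proof uses the orthogonality behind Céa's lemma [5].

## 2 Approximating the logistic loss

As in [7], this section takes $\lambda=0$ and absorbs the labels into the rows. Thus $\mathcal L(\beta)=\sum_i\ell(x_i\cdot\beta)$. Write $t_+=\max\{t,0\}$ and $\mathcal R(\beta)=\sum_i(x_i\cdot\beta)_+$.

**Definition** ([18]). The matrix $X$ is *$\mu$-complex* if $\mathcal R(-\beta)\le\mu\mathcal R(\beta)$ for all $\beta$.

The inputs are $\mu$-complex integer $n\times d$ matrices with entries bounded by $(nd)^{c_0}$, for a sufficiently large absolute constant $c_0$. Let $S(n,d,\mu,\epsilon)$ be the least number of bits of a data structure $f$ that, with probability at least $2/3$, satisfies
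$$|f(\beta)-\mathcal L(\beta)|\le\epsilon\mathcal L(\beta)\qquad\text{for all }\beta\in\mathbb R^d. \tag{1}$$
Running time is unrestricted. An *$\epsilon$-coreset* is a function $f(\beta)=\sum_i\alpha_i\ell(x_i\cdot\beta)$, with $\alpha_i\ge0$, that satisfies (1). Its size is the number of nonzero weights. Tildes hide powers of $\log(nd\mu/\epsilon)$.

### 2.1 A lower bound in every dimension

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $\mu\ge1$, $0<\epsilon\le1/200$ and $n\ge dM_d$,*
$$S(n,d,\mu,\epsilon)\ge\frac{c\,d^2M_d}{\log^7(\mu/\epsilon)}.$$

The proof is in Appendix A. We place about $\mu^{1-2/d}$ hard instances along a paraboloid, so that each can be queried alone. In high dimension, each additional column acts as a mask that switches rows off, and so stores a further independent instance.

### 2.2 Matching coresets

**Theorem 2.** *Let $d\ge2$ and $0<\epsilon\le1/2$. Every $\mu$-complex $X\in\mathbb R^{n\times d}$ has an $\epsilon$-coreset of size at most $C_d\,M_d\log^7(n\mu/\epsilon)$, where $C_d$ depends only on $d$.*

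The proof is in Appendix B. We make no claim about the running time of the construction.

**Corollary 3.** *Under the hypotheses of Theorem 1:*

1. *If $d\ge\log(\mu/\epsilon)/\log\log(\mu/\epsilon)$, then $S=\tilde\Theta(\mu d^2/\epsilon^2)$.*
2. *If $d$ is fixed, then $S=\tilde\Theta(M_d)$.*
3. *For every fixed $\delta>0$, $S=\tilde O\big(d^2M_d(\mu/\epsilon)^\delta\big)$, uniformly in $d$.*

*Proof.* The query $\beta=0$ shows that the weights of a coreset are at most $2n$. Rounding them down to multiples of $\epsilon$ changes $f$ by at most $\epsilon\mathcal L$. So, after halving $\epsilon$, a coreset can be stored in $\tilde O(d)$ bits per row.

By [17, Theorem 1.6], there is always an $\epsilon$-coreset of size $O(d\mu\epsilon^{-2}\log^3(d\mu/\epsilon))$. Moreover,
$$M_d\le\mu/\epsilon^2\le M_d\,(\mu/\epsilon)^{6/d}. \tag{2}$$
With Theorem 1, this gives part 1, and part 3 for $d\ge6/\delta$. Theorems 1 and 2 give the rest. ∎

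## 3 Forward error bounds

Now let $\lambda>0$, and let the labels be arbitrary. Let $\sigma=\ell'$ be the logistic function, $D_y=\operatorname{diag}(y)$, and $w(\beta)_i=\sigma(-y_ix_i\cdot\beta)$. Put
$$P_\perp=I-P_kP_k^T,\qquad \rho=\|XP_\perp\|_2,\qquad \Delta=\beta_d-P_k\beta_k,$$
$$b=P_\perp\beta_d,\qquad g=P_\perp X^TD_y\,w(P_k\beta_k),\qquad \Phi=\beta_d\cdot g.$$

The argument of [7] gives $\Phi/(\lambda+\|X\|_2^2/4)\le|\Delta|^2\le2\Phi/\lambda$. (The lower bound is printed there with the constant $4/(\|X\|_2^2+\lambda)$, but its proof yields $4/(\|X\|_2^2+4\lambda)$.)

### 3.1 Upper and lower bounds

**Theorem 4.** *For every $X$, $y$, $P_k$ and $\lambda>0$:*
$$\text{(a)}\qquad \frac{\Phi}{\lambda+\rho^2/4}\le|\Delta|^2\le\frac\Phi\lambda,$$
$$\text{(b)}\qquad |b|^2\le|\Delta|^2\le|b|^2+\frac{|Xb|^2}{16\lambda}\le\Big(1+\frac{\rho^2}{16\lambda}\Big)|b|^2,$$
$$\text{(c)}\qquad \frac{|g|}{\lambda+\rho^2/4}\le|\Delta|\le\frac{|g|}\lambda.$$
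*None of these inequalities can be improved by a constant factor, for any given $\lambda,\rho>0$.*

Unlike $\Phi$, the bounds in (c) can be evaluated without solving the original problem.

*Proof of the inequalities.* Optimality of $\beta_k$ gives $P_k^T\nabla\mathcal L(P_k\beta_k)=0$, and hence $g=-\nabla\mathcal L(P_k\beta_k)$. Since $\nabla\mathcal L(\beta_d)=0$, integrating the Hessian along the segment between the two solutions gives
$$g=H\Delta,\qquad H=\lambda I+X^TDX,\qquad D_{ii}=\int_0^1\ell''\big(x_i\cdot(P_k\beta_k+t\Delta)\big)\,dt\in[0,\tfrac14],$$
where $D$ is diagonal. As $P_k^Tg=0$, we have $\Phi=\Delta\cdot g=\Delta^TH\Delta\ge\lambda|\Delta|^2$.

Write $\Delta=b+P_ka$, so that $|\Delta|^2=|b|^2+|a|^2$. Since $P_k^TH\Delta=0$,
$$\Phi\le\Phi+a^TP_k^THP_ka=b^THb\le\lambda|b|^2+\tfrac14|Xb|^2\le(\lambda+\rho^2/4)|\Delta|^2. \tag{3}$$
This proves (a).

For (b), put $A=D^{1/2}XP_k$. The equation $P_k^TH\Delta=0$ reads
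$$a=-(\lambda I+A^TA)^{-1}A^TD^{1/2}Xb.$$
The singular values of $(\lambda I+A^TA)^{-1}A^T$ have the form $s/(\lambda+s^2)\le1/(2\sqrt\lambda)$. Hence $|a|\le|Xb|/(4\sqrt\lambda)$.

For (c), the upper bound follows from $H\succeq\lambda I$. Since $g=P_\perp g$, we have $g^THg\le(\lambda+\rho^2/4)|g|^2$. By Cauchy–Schwarz and (3),
$$|g|^2=g^TH\Delta\le(g^THg)^{1/2}\,\Phi^{1/2}\le(\lambda+\rho^2/4)\,|g|\,|\Delta|.\qquad∎$$

### 3.2 Optimality of the constants

Take all labels equal to $-1$, and $P_k=e_1$. Let $z_t=(\cos t,-\sin t)^T$ and $X=z_t\,(s,\rho)\in\mathbb R^{2\times2}$.

Let $t\to\pi/4$ with $t\ne\pi/4$. Then $\nabla\mathcal L(0)$ is nonzero and tends to zero. So $\beta_d$ is a nonzero multiple of $(s,\rho)^T$, both solutions tend to zero, and
$$H\to\lambda I+\tfrac14(s,\rho)^T(s,\rho).$$
For $s=0$, all three lower bounds are attained in the limit. For $s=2\sqrt\lambda$, we get $|a|/|b|\to\rho/(4\sqrt\lambda)$, which attains the upper bounds in (b).

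Finally, take the $3\times3$ matrix with columns $0$, $\rho(z_{\pi/4}^T,0)^T$ and $(0,0,s)^T$, and let $s\downarrow0$. Then $\Delta$ is a nonzero multiple of $e_3$, which is an eigenvector of $H$ with eigenvalue tending to $\lambda$. This attains the upper bounds in (a) and (c). ∎

### 3.3 Extensions

Suppose the logistic term is replaced by any function $F(X\beta)$, where $F$ is $C^2$ and $0\preceq\nabla^2F\preceq\alpha I$. With $g=-\nabla\mathcal L(P_k\beta_k)$, the same proof gives (a)–(c) with $1/4$ replaced by $\alpha$ and $1/16$ by $\alpha/4$. This covers the generalized linear models for which [7] gives two-sided bounds.

For logistic regression, (3) also gives
$$\sum_i\big(\sigma(x_i\cdot\beta_d)-\sigma(x_i\cdot P_k\beta_k)\big)^2=|DX\Delta|^2\le\tfrac14\big(\Phi-\lambda|\Delta|^2\big)\le\tfrac1{16}|Xb|^2.$$
So, among the training points whose fitted probability is at least $\gamma$ away from $1/2$, sketching changes the predicted label of at most $|Xb|^2/(16\gamma^2)$.

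## 4 Future work

Our proof does not make the constant $C_d$ in Theorem 2 polynomial in $d$. Doing so would give $S=\tilde\Theta(d^2M_d)$ in the intermediate dimensions as well. A fast algorithm for the coresets of Theorem 2 would also be useful.

## Appendix A. Proof of Theorem 1

All constants in this appendix are absolute. For a set of rows $A$, write $\mathcal R_A(\beta)=\sum_{x\in A}(x\cdot\beta)_+$. We first work in an arbitrary dimension $r\ge2$.

**Lemma 5.** *There are an integer $N$ with*
$$\frac{c\,\epsilon^{-2\theta_r}}{r\log^2(1/\epsilon)}\le N\le\epsilon^{-2\theta_r},$$
*rows $u_i=(1,p_i)\in\mathbb R^r$ with $|p_i|\le1$ for $i\le N$, and a family $\mathcal G$ of at least $\max\{2,2^{cN}\}$ sets of these rows, with the following property. For distinct $A,A'\in\mathcal G$ there is $\beta=(v_0,v)$ with $|v_0|\le|v|=1$ and*
$$|\mathcal R_A(\beta)-\mathcal R_{A'}(\beta)|\ge200\,\epsilon N.$$

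*Proof.* Let $N$ be the largest even integer not exceeding $\big(c_1/(\epsilon\sqrt r\log(1/\epsilon))\big)^{2\theta_r}$, for a small constant $c_1$. If this is below a suitable constant, take instead $N=1$, $p_1=0$, $\mathcal G=\{\emptyset,\{u_1\}\}$ and $v_0=1$.

Otherwise, a volume argument gives points $p_i$ in the unit ball at mutual distances at least $\delta=N^{-1/(r-1)}$. A greedy choice gives $2^{cN}$ sets of size $N/2$ whose symmetric differences have size at least $N/4$. For two of them, let $a=1_A-1_{A'}$ and
$$G(\beta)=\sum_ia_i(u_i\cdot\beta)_+,\qquad F(\beta)=G(\beta)+G(-\beta)=\sum_ia_i|u_i\cdot\beta|.$$

For standard Gaussians $Z,Z'$ with correlation $t$,
$$\mathbb E|ZZ'|=\tfrac2\pi\big(\sqrt{1-t^2}+t\arcsin t\big)=\sum_{k\ge0}b_kt^{2k}.$$
The second derivative of this function is $\frac2\pi(1-t^2)^{-1/2}$, so $b_k\ge c(k+1)^{-5/2}$.

Let $t_{ij}$ be the cosine of the angle between $u_i$ and $u_j$. For $i\ne j$ we have $|u_i\wedge u_j|\ge|p_i-p_j|$, and so $t_{ij}^2\le1-\delta^2/4$. Every matrix $(t_{ij}^{2k})$ is positive semidefinite. For $k\ge k_0=\lceil4\delta^{-2}\log(2N)\rceil$ its off-diagonal entries are at most $1/(2N)$, so it dominates $I/2$. For a standard Gaussian vector $\beta$, therefore,
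$$\mathbb EF(\beta)^2=\sum_kb_k\sum_{i,j}a_ia_j|u_i||u_j|\,t_{ij}^{2k}\ge cNk_0^{-3/2}.$$
Since $\mathbb E|\beta|^2=r$, after a possible change of sign some $\beta=(v_0,v)\ne0$ satisfies
$$\frac{|G(\beta)|}{|\beta|}\ge\frac{c\sqrt N\,k_0^{-3/4}}{\sqrt r}\ge\frac{c'N^{1-1/(2\theta_r)}}{\sqrt r\,\log N}\ge200\,\epsilon N.$$

As $G(\beta)\ne0$ and $\sum_ia_i=0$, we have $v\ne0$ and $v_0>-|v|$. If $v_0>|v|$, lower it to $|v|$; this does not change $G$, again because $\sum_ia_i=0$. Finally, rescale so that $|v|=1$. ∎

**Lemma 6.** *Let $N$ be as in Lemma 5. There are a set $\mathcal X\subset\mathbb R^r$ of at most $M_r$ rows and a family $\mathcal F$ of at least two subsets of $\mathcal X$, with*
$$\log|\mathcal F|\ge\frac{cM_r}{r^3\log^2(1/\epsilon)},$$
*such that any distinct $A,A'\in\mathcal F$ admit a query $\beta$ with*
$$|\mathcal R_A(\beta)-\mathcal R_{A'}(\beta)|\ge200\,\epsilon N,\qquad \max_{x\in\mathcal X}x\cdot\beta\le2,$$
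$$\mathcal R_{\mathcal X}(\beta)\le2N,\qquad \sum_{x\in\mathcal X}(|x\cdot\beta|+2)\le4\mu N.$$
*All rows and queries have norm $(r\mu)^{O(1)}$.*

*Proof.* If $\mu^{1-2/r}<2000r^2$, Lemma 5 already suffices. Otherwise $r\ge3$. Put
$$m=\Big\lfloor\frac{\mu^{1-2/r}}{2000r^2}\Big\rfloor,\qquad s=2(r-1)m\le\frac{\mu^{1-2/r}}{1000r}.$$
By a volume argument, there are $s$ *sites* in $\mathbb R^{r-2}$ with mutual distances between $10\sqrt r$ and $E=20\sqrt r\,s^{1/(r-2)}$. Divide them into $m$ groups. Label the sites of each group by the $2(r-1)$ signed coordinate vectors $f$ of $\mathbb R^{r-1}$. For each $f$, fix an orthogonal map $O_f$ with $O_ff=-e_{r-1}$.

At a site $o$ with label $f$, write $O_fp_i=(y,z)\in\mathbb R^{r-2}\times\mathbb R$ and include, for each $i$, the row
$$\big(1,\ o+y,\ z+2o\cdot y+|o|^2\big).$$
A member of $\mathcal F$ chooses one member of $\mathcal G$ for each group and uses it at every site of that group. Hence $|\mathcal F|=|\mathcal G|^m$ and $|\mathcal X|=sN\le M_r$.

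Suppose two members differ in some group, and take $(v_0,v)$ from Lemma 5. Choose $f$ with $\zeta=v\cdot f\ge1/\sqrt r$, so that $O_fv=(v',-\zeta)$. Let $o$ be the site of that group with label $f$. Define $\beta$ by
$$(1,Y,Z)\cdot\beta=v_0+v'\cdot(Y-o)-\zeta\,(Z-2o\cdot Y+|o|^2).$$
On a row at the site $o+e$, with local coordinates $(y,z)$, the value is
$$v_0+v'\cdot(e+y)-\zeta\,(z+2e\cdot y+|e|^2).$$
For $e=0$ this is $v_0+v\cdot p_i\le2$. For $|e|\ge10\sqrt r$ it is at most $2+|e|-|e|^2/(2\sqrt r)<0$. This proves the first three inequalities.

Every value has absolute value at most $E^2+3E+3\le2E^2-2$. So the last sum is at most $2E^2sN=800\,r\,s^{r/(r-2)}N\le\mu N$. ∎

**Proof of Theorem 1.** Replace $\mu$ by $\lfloor\mu\rfloor$, or by $1$ if $d=2$. This changes $M_d$ by a factor of at most two, and ensures $dM_d\ge(d\mu/\epsilon)^{1/3}$. We may assume that $dM_d$ exceeds a large constant, since otherwise $S\ge1$ suffices.

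*Step 1: a family of real matrices.* We construct $\exp\big(cd^2M_d/\log^7(\mu/\epsilon)\big)$ matrices with at most $dM_d/2$ rows each, and integers $b,N\ge1$. Any two of the matrices, $X$ and $X'$, will admit a query $\beta$ with
$$|\mathcal R_X(\beta)-\mathcal R_{X'}(\beta)|\ge25\,\epsilon Nb,\qquad \mathcal R_X(\beta),\mathcal R_{X'}(\beta)\le2Nb,\qquad \|X\beta\|_1,\|X'\beta\|_1\le4\mu Nb. \tag{4}$$

Let $r_0=\lceil\log_2(\mu/\epsilon)\rceil$. If $d<2r_0$, use Lemma 6 with $r=d$, and put $b=1$.

Otherwise use Lemma 6 with $r=r_0$, and put $b=\lfloor d/(2r)\rfloor$. By (2) and monotonicity in $r$, we have $M_d/64\le M_r\le M_d$. The Gilbert–Varshamov bound gives a code $\mathcal C\subset\mathcal F^b$ of size at least $|\mathcal F|^{cb}$ and Hamming distance at least $b/4$.

The first $br$ columns form $b$ blocks of $r$ columns. For each remaining column $j$, choose any codeword $(A_{j1},\dots,A_{jb})\in\mathcal C$. The matrix has one row for each pair $(i,x)\in[b]\times\mathcal X$. This row contains $x$ in block $i$ and zeros in the other blocks. Its entry in column $j$ is $0$ if $x\in A_{ji}$ and $-2$ otherwise. There are at least $|\mathcal C|^{d/2}$ such matrices, which is enough.

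Consider $\beta=(\beta^{(1)},\dots,\beta^{(b)};e_j)$, where each $\beta^{(i)}$ is zero or a query from Lemma 6. Since $x\cdot\beta^{(i)}\le2$, the entry $-2$ switches its row off. Hence
$$\mathcal R_X(\beta)=\sum_i\mathcal R_{A_{ji}}(\beta^{(i)}).$$
Two distinct matrices differ, in some column $j$, on at least $b/4$ blocks. On at least $b/8$ of these blocks, the differences given by Lemma 6 have the same sign. Use the corresponding queries there, and zero in the other blocks. This gives (4).

*Step 2: valid inputs.* Round all entries to multiples of $1/T$, where $T=\lceil d\mu/\epsilon\rceil^C$. For a large constant $C$, this changes each $\mathcal R_X(\beta)$ and $\|X\beta\|_1$ in (4) by at most $\epsilon N$.

The sum of the rows now takes at most $\exp(O(d\log(dM_d)))$ values. Keep a largest subfamily with a common row sum $s$. Since $dM_d$ is large, this at most halves the logarithm of the size of the family.

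Append the row $-s/\mu$ to every matrix. The resulting matrices are $\mu$-complex, because
$$\mathcal R(-\beta)-\mathcal R(\beta)=-(1-1/\mu)\,s\cdot\beta\le(\mu-1)(-s\cdot\beta/\mu)_+\le(\mu-1)\mathcal R(\beta).$$
The new row adds the same amount to both losses in (4), and this amount is at most $4Nb+\epsilon N$. Therefore
$$|\mathcal R_X(\beta)-\mathcal R_{X'}(\beta)|\ge23\,\epsilon Nb>13\,\epsilon Nb\ge\epsilon\big(\mathcal R_X(\beta)+\mathcal R_{X'}(\beta)\big). \tag{5}$$
Multiply by $\mu T$ and pad with zero rows. The entries become integers of size $n^{O(1)}$, and the outer inequality in (5) is preserved.

*Step 3: counting.* If one function satisfies (1) for both $X$ and $X'$, then $|\mathcal L_X-\mathcal L_{X'}|\le\epsilon(\mathcal L_X+\mathcal L_{X'})$ everywhere. As in [7], we use $\mathcal L(t\beta)/t\to\mathcal R(\beta)$ for $t\to\infty$. This contradicts (5).

Some fixing of the random bits succeeds on at least two thirds of the family. Those inputs must have distinct encodings, which proves the theorem. ∎

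## Appendix B. Proof of Theorem 2

In this appendix, constants and the symbols $\lesssim$, $\asymp$ depend only on $d$. Let $\theta=\theta_d$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. We use three known results.

- **John's theorem** and two standard volume estimates. For a convex body $C$, $\operatorname{vol}(C-C)\lesssim\operatorname{vol}C$. If $C=-C$, then $\operatorname{vol}C\cdot\operatorname{vol}C^\circ\asymp1$.
- **Polytope approximation** [4]. For $0<h\le1$, a compact convex subset of the unit ball of $\mathbb R^{d-1}$ contains a polytope with $O(h^{-(d-2)/2})$ vertices within Hausdorff distance $h$ of it.
- **Partial coloring** [14]. Let $v_j\in\mathbb R^N$ and $c_j\ge0$, with $\sum_je^{-c_j^2/16}\le N/16$. Then some $\chi\in[-1,1]^N$ has at least $N/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_j|\le c_j|v_j|$ for all $j$. This form follows from the main lemma of [14] by compactness.

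### B.1 Decomposing the ReLU matrix

Let $U$ and $B$ be finite lists in $\mathbb R^d$, with positive weights $\nu$ and $\pi$, each of total mass at most one. For a *rectangle* $Q=U'\times B'\subset U\times B$, put
$$\omega(Q)=\nu(U')\pi(B'),\qquad H(Q)=\max_{(u,\beta)\in Q}|u\cdot\beta|,\qquad \psi(Q)=\big(\omega(Q)H(Q)^d\big)^{1/4}.$$
A *cover* of $Q$ is a family of disjoint subrectangles that contains every pair of $Q$ with $u\cdot\beta>0$.

If $H(Q)>0$, we can *normalize* $Q$. Apply John's theorem to $\operatorname{conv}(\pm U')$ in its span, and restrict the functionals $\beta$ to that span. This replaces $U'$ and $B'$ by lists in $\mathbb B$, with every inner product divided by $\sqrt d\,H(Q)$. We also rescale both weights to total mass one.

**Lemma 7.** *Let $U\subset\mathbb B$, $t>0$ and $0<h\le1$. Put $K_t=\{\beta\in\mathbb B:\sum_u\nu(u)(u\cdot\beta)_+\le t\}$. Then*
$$\nu\Big\{u:\max_{\beta\in K_t}u\cdot\beta>h\Big\}\lesssim t\,h^{-d/2}\log(2/h).$$

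*Proof.* The set $K_t$ is convex and contains $0$. If $\beta\in K_t$ and $u\cdot\beta>h$, then $\|\beta\|_\infty>h/\sqrt d$. So some multiple $s\beta$, with $1/2\le s\le1$, lies in one of $O(\log(2/h))$ sections of the form $K_t\cap\{\beta\cdot e_j=\pm2^{-a}\}$.

Approximate each section within $h/4$ by an inscribed polytope. Then $u$ has inner product greater than $h/4$ with some vertex. There are $O(h^{-(d-2)/2}\log(2/h))$ vertices. By Markov's inequality, each accounts for weight at most $4t/h$. ∎

**Lemma 8.** *Let $U,B\subset\mathbb B$ and $0<h\le1$, and suppose that $u\cdot\beta\le h$ on $U\times B$. Then $U\times B$ has a cover with $\sum\psi(Q)\lesssim h^{1/2}\log^2(2/h)$.*

*Proof.* Assume first that all vectors have norm at least $1/2$. We construct a cover with
$$H(Q)\le3h,\qquad \sum\omega(Q)^{1/4}\lesssim h^{-(d-2)/4}. \tag{6}$$

*The cover.* Let $Z=\operatorname{conv}(U\cup h\mathbb B)$ and $K=hZ^\circ$. Then $B\subset K$ and $Z=hK^\circ$, and both bodies lie between $h\mathbb B$ and $\mathbb B$. So the two sides play symmetric roles. Put $s(z,\beta)=2h-z\cdot\beta$, which is at least $h$ on $Z\times K$. Define the Macbeath regions
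$$E(u)=\{v:u\pm v\in2Z\}=\{v:|v\cdot\beta|\le s(u,\beta)\text{ for all }\beta\in K\},$$
$$E'(\beta)=\{\gamma:\beta\pm\gamma\in2K\}.$$

Choose a maximal set of points $u_j\in U$ for which the sets $D_j=u_j+E(u_j)/5$ are disjoint. Assign each $u\in U$ to a class $U_j$ such that $u+E(u)/5$ meets $D_j$. Then
$$\tfrac23\le\frac{s(u,\beta)}{s(u_j,\beta)}\le\tfrac32\qquad(u\in U_j,\ \beta\in K). \tag{7}$$
Define centers $\beta^k$ and classes $B_k$ symmetrically. Let $m_j=\operatorname{vol}E(u_j)$ and $m'_k=\operatorname{vol}E'(\beta^k)$. Write $j(u)$ and $k(\beta)$ for the class indices, and put
$$B(j)=\{\beta\in B:s(u_j,\beta)\le3h,\ m'_{k(\beta)}\ge m_j\},$$
$$U(k)=\{u\in U:s(u,\beta^k)\le3h,\ m_{j(u)}>m'_k\}.$$

The rectangles $U_j\times B(j)$ and $U(k)\times B_k$ are disjoint. By (7) and its symmetric version, they contain every pair with $s<2h$, and $s\le4.5h$ on them. So they form a cover with $H\le3h$. We claim that
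$$\sum_j\pi(B(j))\,m_j^2\lesssim h^d\qquad\text{and}\qquad\sum_j\frac1{m_j}\lesssim h^{1-d}. \tag{8}$$
Given this, Hölder's inequality yields
$$\sum_j\big(\nu(U_j)\pi(B(j))\big)^{1/4}\le\Big(\sum_j\nu(U_j)\Big)^{1/4}\Big(\sum_j\pi(B(j))m_j^2\Big)^{1/4}\Big(\sum_j\frac1{m_j}\Big)^{1/2}\lesssim h^{-(d-2)/4}.$$
The other rectangles are treated symmetrically, and (6) follows.

*First inequality in (8).* Fix $\beta\in B_k$. If $\beta\in B(j)$, then $s(u_j,\beta^k)\le4.5h$. Hence every $z\in D_j$ has $s(z,\beta^k)\le5.4h$, and so $z\cdot\beta^k\ge-4h$. Since $z\in2Z$, we also have $z\cdot(\beta^k\pm\gamma)\le4h$ for $\gamma\in E'(\beta^k)$. Thus $D_j\subset8h\,E'(\beta^k)^\circ$.

The sets $D_j$ are disjoint, so
$$\sum_{j:\,\beta\in B(j)}m_j^2\le m'_k\sum_{j:\,\beta\in B(j)}m_j\lesssim m'_k\cdot\frac{h^d}{m'_k}=h^d.$$
Now sum over $\beta$ with weights $\pi$.

*Second inequality in (8).* Let $C_j=\{\beta\in K:u_j\cdot\beta\ge-h\}$, and suppose that $|v\cdot\beta|\le h$ on $C_j$. For $\beta\in K\setminus C_j$, the point $h\beta/|u_j\cdot\beta|$ lies in $C_j$, so $|v\cdot\beta|\le|u_j\cdot\beta|\le s(u_j,\beta)$. Hence $v\in E(u_j)$. Since $0\in C_j$, this shows $h(C_j-C_j)^\circ\subset E(u_j)$, and therefore
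$$\operatorname{vol}C_j\gtrsim h^d/m_j.$$

For $z\in\mathbb R^d$, consider the probability density on $K$ proportional to $e^{z\cdot\beta/h}$. Let $T(z)\in K$ be its mean and $\Sigma(z)$ its covariance. The map $T$ is the gradient of the strictly convex function $h\log\int_Ke^{z\cdot\beta/h}d\beta$. So it is injective, and its Jacobian matrix is $\Sigma(z)/h$.

Let $z\in D_j$. Then $z\cdot\beta\le2h$ on $K$ and $z\cdot\beta\ge-2h$ on $C_j$, so the density is at most $e^4/\operatorname{vol}C_j$. By Chebyshev's inequality, half of its mass lies in an ellipsoid of volume $O(\sqrt{\det\Sigma(z)})$. Thus $\det\Sigma(z)\gtrsim(\operatorname{vol}C_j)^2$, and
$$\operatorname{vol}T(D_j)\gtrsim m_j\,h^{-d}\,(h^d/m_j)^2=h^d/m_j.$$

It remains to locate these images. The function
$$t\mapsto\int_{tK}e^{z\cdot\beta/h}d\beta=t^d\int_Ke^{tz\cdot\beta/h}d\beta$$
is nondecreasing. Its logarithmic derivative at $t=1$ gives $z\cdot T(z)\ge-dh$. Also $|z|\ge1/10$, because $|u_j|\ge1/2$ and $E(u_j)\subset2\mathbb B$. As $K\subset\{\beta:z\cdot\beta\le2h\}$, the point $T(z)$ is within $10(d+2)h$ of $\partial K$.

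The points of $K$ that are this close to $\partial K$ have total volume $O(h)$. The sets $T(D_j)$ are disjoint, so $\sum_jh^d/m_j\lesssim h$. This proves (8).

*General norms.* Put the pairs with $|u|\le h$ or $|\beta|\le h$ into two rectangles. Split the remaining pairs into $O(\log^2(2/h))$ rectangles on which $|u|\in(a/2,a]$ and $|\beta|\in(a'/2,a']$, with dyadic $a,a'\le1$. If $aa'\le h$, keep the rectangle. Otherwise rescale and apply (6) with $h/(aa')$ in place of $h$.

All resulting rectangles have $H\le3h$, and $\sum\omega^{1/4}\lesssim h^{-(d-2)/4}\log^2(2/h)$. Multiplying by $(3h)^{d/4}$ completes the proof. ∎

Call a rectangle $Q$ *dense* if the weighted average of $(u\cdot\beta)_+$ over $Q$ is at least $t_0H(Q)$. The constant $t_0>0$ is fixed in the next proof.

**Lemma 9.** *Every rectangle $Q$ has a cover by dense rectangles $Q'$ with $\sum\psi(Q')\le\psi(Q)$.*

*Proof.* We use induction on the number of pairs. If $Q$ has no positive pair, take the empty cover. If $Q$ is dense, take $\{Q\}$.

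Otherwise normalize $Q=U'\times B'$. This multiplies $\psi$ by the same factor on all subrectangles, and makes $\psi(Q)=d^{-d/8}$. Let $B_1$ consist of the queries $\beta\in B'$ for which the $\nu$-average of $(u\cdot\beta)_+$ exceeds $\sqrt{t_0}$. Since $Q$ is not dense, $\pi(B_1)\le\sqrt{t_0}$.

Let $U_1$ consist of the $u\in U'$ with $u\cdot\beta>h$ for some $\beta\in B'\setminus B_1$. Lemma 7 gives $\nu(U_1)\lesssim\sqrt{t_0}\,h^{-d/2}\log(2/h)$.

Keep $U'\times B_1$ and $U_1\times(B'\setminus B_1)$, and cover the remaining rectangle by Lemma 8. The sum of $\psi$ over this cover is at most a constant times
$$t_0^{1/8}+\big(\sqrt{t_0}\,h^{-d/2}\log(2/h)\big)^{1/4}+h^{1/2}\log^2(2/h).$$
Choose $h$, and then $t_0$, depending only on $d$, so that the sum is at most $\psi(Q)/2$. In particular, every piece is a proper subrectangle. Apply the induction hypothesis to each piece. ∎

The next lemma adapts Dudley's approximation of convex bodies [8].

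**Lemma 10.** *Let $Q$ be a rectangle, let $\xi>0$, and put $J=(\omega(Q)H(Q)^2/\xi^2)^\theta$. There is a matrix $A$ indexed by $Q$, of rank $O(J)$, with*
$$\sum_{(u,\beta)\in Q}\nu(u)\pi(\beta)\big((u\cdot\beta)_+-A_{u\beta}\big)^2\lesssim\xi^2J.$$

*Proof.* If $J\le1$, take $A=0$. Otherwise put $\eta=J^{-1/(d-1)}<1$ and normalize $Q$. By homogeneity, it suffices to treat unit vectors $\beta$.

Let $G(\beta)=\sum_{u:\,u\cdot\beta>0}\nu(u)u$. The point $\beta+G(\beta)$ maximizes the inner product with $\beta$ over the convex body $\mathbb B+\sum_u\nu(u)[0,u]\subset2\mathbb B$, so it lies on the boundary. Partition this boundary into $O(\eta^{-(d-1)})$ sets of diameter at most $\eta$. Group the queries accordingly, and choose a representative $\beta'$ in each group.

Put $A_{u\beta}=1[u\cdot\beta'>0]\,u\cdot\beta$. Each group contributes rank at most $d$, so the total rank is $O(J)$.

Let $I$ be the set of $u$ for which exactly one of $u\cdot\beta$ and $u\cdot\beta'$ is positive. Expanding $|\beta+G(\beta)-\beta'-G(\beta')|^2\le\eta^2$ gives
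$$|\beta-\beta'|^2+2\sum_{u\in I}\nu(u)\,|u\cdot(\beta-\beta')|\le\eta^2.$$
The error vanishes outside $I$. On $I$ it is at most $|u\cdot(\beta-\beta')|\le\eta$. So its mean square is at most $\eta^3$. Undoing the normalization gives $O(\omega H^2\eta^3)=O(\xi^2J)$. ∎

### B.2 Sparsifying the ReLU loss

The multipliers $t_i^k$ in the next statement will let us pass to the logistic loss. We use the convention $0^0=1$.

**Proposition 11.** *Let $u_1,\dots,u_n\in\mathbb R^d$ be nonzero, let $t_i\in[0,1]$, and let $q\ge1$ be an integer. Put $W=\sum_i|u_i|$. There are weights $\alpha_i\ge0$, of which $O(qM_d\log^4(2n\mu))$ are nonzero, such that $\sum_i\alpha_i|u_i|=W$ and*
$$\Big|\sum_i(\alpha_i-1)\,t_i^k\,(u_i\cdot\beta)_+\Big|\le\epsilon F(\beta),\qquad F(\beta)=\sum_i(u_i\cdot\beta)_++\frac{W|\beta|}\mu,$$
*for all $\beta$ and all $0\le k\le q$.*

*Proof.* We describe one round, with the current weights absorbed into the vectors and $F$ computed from the current vectors. Suppose that $N\ge Cq$ vectors remain. Put $m=\mu^{1-2/d}$.

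*Choosing the vectors.* At least $N/2$ vectors have norm at most $2W/N$. Multiply them by $N/(2W)$ and give them the uniform distribution. Every $\beta$ with $F(\beta)=W/\mu$ then lies in the set $K=K_{1/\mu}$ of Lemma 7.

Apply that lemma with $h=\min\{1,(C\log(2\mu)/\mu)^{2/d}\}$. We obtain a sublist $U$ of $N'\ge N/4$ vectors with $u\cdot\beta\le h$ on $U\times K$. (If $h=1$, no vector needs to be removed.) Let $\nu$ be uniform on $U$. The $\nu$-average of $(u\cdot\beta)_+$ is at most $2/\mu$ for every $\beta\in K$.

Let $B\subset K$ be a $1/(\mu N^2)$-net with $\log|B|\lesssim\log(N\mu)$. Write $a_{\beta,k}=(t_u^k(u\cdot\beta)_+)_{u\in U}\in\mathbb R^{N'}$.

*Approximation by a subspace.* Fix any distribution $\pi$ on $B$. Lemmas 8 and 9, applied to its support, give a cover by dense rectangles with
$$\sum\psi\lesssim h^{1/2}\log^2(2\mu),\qquad \sum\omega H\lesssim1/\mu.$$
The second bound holds because the rectangles are dense and disjoint. By Hölder's inequality,
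$$\sum(\omega H^2)^\theta=\sum\psi^{\frac4{d+2}}(\omega H)^{\frac{d-2}{d+2}}\le\Big(\sum\psi\Big)^{\frac4{d+2}}\Big(\sum\omega H\Big)^{\frac{d-2}{d+2}}\lesssim m\,\mu^{-2\theta}\log^3(2\mu).$$
Here we used the identity $-\frac{4/d+d-2}{d+2}=1-\frac2d-2\theta$.

Apply Lemma 10 on every rectangle, with
$$\xi=\mu^{-1}\big(Cqm\log^3(2\mu)/N\big)^{1/(2\theta)}.$$
Extend the matrices by zero and add them. For large $C$, the column space $V$ of the sum satisfies
$$\dim V\le\frac{N'}{128(q+1)},\qquad \mathbb E_\pi\operatorname{dist}(a_{\beta,0},V)^2\lesssim\frac{\xi^2N^2}q.$$
Let $\Pi$ be the projection onto the orthogonal complement of $\sum_{k=0}^q\operatorname{diag}(t)^kV$. Since $\operatorname{diag}(t)$ is a contraction,
$$\operatorname{tr}(I-\Pi)\le N'/128,\qquad \mathbb E_\pi\sum_ka_{\beta,k}^T\Pi a_{\beta,k}\lesssim\xi^2N^2.$$

This holds for every $\pi$. By the minimax theorem, there is a single matrix $0\preceq\Gamma\preceq I$ with $\operatorname{tr}(I-\Gamma)\le N'/128$ and $a_{\beta,k}^T\Gamma a_{\beta,k}\lesssim\xi^2N^2$ for all $\beta\in B$ and $k\le q$.

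Let $V'$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue below $1/2$. Then $\dim V'\le N'/64$, and $\operatorname{dist}(a_{\beta,k},V')\lesssim\xi N$ for all such $\beta$ and $k$.

*Reweighting.* Apply partial coloring with two kinds of constraints. Use threshold $0$ for a basis of $V'$ and for the vector $(|u|)_{u\in U}$. Use threshold $4\sqrt{\log((q+1)|B|)}$ for the components of the vectors $a_{\beta,k}$ orthogonal to $V'$. The hypothesis holds because $N'/64+2\le N'/16$.

Replacing $\chi$ by $-\chi$ if necessary, at least $N'/4\ge N/16$ coordinates equal $-1$. Multiply the weight of each $u\in U$ by $1+\chi_u$. This preserves $W$ and removes at least $N/16$ vectors.

On the net we have $|\chi\cdot a_{\beta,k}|\lesssim\xi N\sqrt{\log(N\mu)}$. Passing to all of $K$ adds at most $1/(\mu N)$, which is $O(\xi N)$ because $1/(2\theta)\le2$. Undo the scaling and use homogeneity. For every $\beta$ and $k\le q$, the round changes $\sum_it_i^k(u_i\cdot\beta)_+$ by at most $\delta_NF(\beta)$, where
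$$\delta_N=\big(C'qm\log^4(2n\mu)/N\big)^{1/(2\theta)}.$$
In particular, $F$ grows by a factor of at most $1+\delta_N$.

Repeat while $N>C''qm\,\epsilon^{-2\theta}\log^4(2n\mu)$. The numbers $\delta_N$ increase geometrically, so for large $C''$ they sum to at most $\epsilon/2$. The total error is at most $e^{\epsilon/2}-1\le\epsilon$ times the original $F$. ∎

### B.3 From the ReLU loss to the logistic loss

By John's theorem, we may change coordinates so that $|\beta|\le\|X\beta\|_1\le\sqrt d\,|\beta|$. If $X$ is rank deficient, we make the surplus columns zero and consider only $\beta$ supported on the others. In these coordinates, $\sum_i|x_i|\le\sum_j\|Xe_j\|_1\lesssim1$.

We have $\mathcal L(\beta)\ge\mathcal R(\beta)\ge\|X\beta\|_1/(1+\mu)$. Also $1\le|t|+\ell(t)/\ell(-1)$ for all real $t$. Together these give
$$n+|\beta|\lesssim\mu\mathcal L(\beta). \tag{9}$$

*Classes of rows.* Replace the rows with $\|x_i\|_\infty\le\epsilon/(\mu n)$ by one of them, weighted by their number. Since $\ell$ is 1-Lipschitz, the error is $O(\epsilon|\beta|/\mu)=O(\epsilon\mathcal L(\beta))$.

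Let $q=\lceil\log_2(\mu/\epsilon)\rceil$. Split the other rows into $O(q\log(n\mu/\epsilon))$ classes. Each class has a signed coordinate vector $a$ and a scale $\tau>0$ such that its rows satisfy
$$x_i\cdot a=\|x_i\|_\infty=\tau\Big(1+\frac{t_i}{2q}\Big),\qquad t_i\in[0,1].$$
Put $u_i=x_i/\|x_i\|_\infty$, so that $u_i\cdot a=1$ and $1\le|u_i|\le\sqrt d$. Apply Proposition 11 to each class. In total, $O(M_d\log^7(n\mu/\epsilon))$ rows are kept.

*An integral representation.* Fix a class $G$, with $n_G$ rows and loss $\mathcal L_G$. Substituting in $\ell(t)=\int(t-z)_+\ell''(z)\,dz$ gives
$$\ell(x_i\cdot\beta)=\int\kappa(t_i,z)\,(u_i\cdot\gamma_z)_+\,dz,$$
where
$$\gamma_z=\tau\beta-za,\qquad \kappa(t,z)=s^2\ell''(sz),\qquad s=1+\frac t{2q}.$$

Recall that $\ell''(z)=1/(4\cosh^2(z/2))$. If $|z|\le q$ and $t$ is complex with $|t|\le2$, then $|sz-z|\le1$, and so $|\kappa(t,z)|\lesssim\ell''(z)$. By Cauchy's estimates,
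$$\kappa(t,z)=\sum_{k\ge0}\kappa_k(z)\,t^k,\qquad |\kappa_k(z)|\lesssim2^{-k}\ell''(z)\qquad(|z|\le q).$$
For real $t\in[0,1]$, we also have $\kappa(t,z)\gtrsim\ell''(z)$ when $|z|\le q$, and $\kappa(t,z)\le4e^{-|z|}$ for all $z$.

*The error.* Insert the integral representation into $\sum_{i\in G}(\alpha_i-1)\ell(x_i\cdot\beta)$. By Proposition 11, the terms with $|z|\le q$ and $k\le q$ contribute at most a constant times
$$\epsilon\int_{-q}^q\ell''(z)\Big(\sum_{i\in G}(u_i\cdot\gamma_z)_++\frac{n_G|\gamma_z|}\mu\Big)dz\lesssim\epsilon\mathcal L_G(\beta)+\frac\epsilon\mu\,n_G\,(\tau|\beta|+1).$$
Since $\sum_{i\in G}(\alpha_i+1)|u_i|\lesssim n_G$, all other terms contribute $O(2^{-q}n_G(\tau|\beta|+1))$, and $2^{-q}\le\epsilon/\mu$.

Sum over the classes, using $\sum_Gn_G\tau\le\sum_i|x_i|\lesssim1$. By (9), the total error is
$$O\Big(\epsilon\mathcal L(\beta)+\frac\epsilon\mu\,(|\beta|+n)\Big)=O(\epsilon\mathcal L(\beta)).$$
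Rescaling $\epsilon$ by a constant depending only on $d$ proves Theorem 2. ∎
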